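# Circular Partial Sharing Can Amplify Coordinated Byzantine Attacks in Distributed Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Byzantine-resilient consensus-based distributed filter (BR-CDF), each agent chooses once which state entries to share and then shifts this pattern circularly. This paper determines what freezing the patterns costs. We consider identical agents tracking a random walk of dimension $m\ge3$, with a shift coprime to $m$, Kalman gain $\kappa\le1/2$, and consensus gain $\epsilon$ below a constant. For random patterns on a grid of fixed width with $L$ agents, we find the order of the expected mean squared error (MSE), uniformly in $L$, $\kappa$, and $\epsilon$. The network averages over $\min\{L,1+\sqrt{\epsilon/\kappa},\epsilon^{-2}\}$ agents, and the last term is absent under full sharing. As $\kappa\to0$ on such a grid with $L\ge\epsilon^{-2}$, one well-placed Byzantine agent causes, on average, order $\epsilon^4L^2$ times the error it causes under full sharing. In the same limit, when regular agents use a common pattern and $B$ Byzantine agents design theirs, we bound this amplification on every bounded-degree network. On $d$-dimensional tori, the best design attains $\exp(\Theta(\epsilon B^{1/d}))$ until saturation, up to prefactors polynomial in $\epsilon$ and, for $d=2$, a factor $\sqrt{\log L}$ in the exponent. Finally, for small gains, a local correction removes the amplification without extra communication.

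## I. Introduction

Consensus-based filters let a sensor network track a dynamic state through local exchanges [2]. These exchanges consume bandwidth, and they also carry falsified data across the network. Partial sharing, in which an agent transmits only $l$ of its $m$ entries at each instant, was introduced to save bandwidth [3]. Moradi, Gogineni, Venkategowda, and Werner [1] proposed it as a defense. In their small-gain approximation of the BR-CDF, the attack term is multiplied by $p_e=l/m$. Related conclusions have since been reached for federated learning [4] and federated conformal prediction [5].

The analysis in [1] assumes that the selection matrices are independent over time. The algorithm, however, draws them once and shifts them, so that neighbors always know which entries they receive. Moreover, Byzantine agents may choose their own initial matrices. We ask whether the resilience survives this frozen schedule, and how much the choice of initial matrices is worth to an attacker.

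For independently drawn transmissions, Frasca and Hendrickx [6] proved that randomized averaging has mean-square deviation $O(1/L)$, regardless of topology. Como and Fagnani [7] bounded the effect of localized perturbations on consensus weights through mixing and hitting times. Neither work treats a frozen periodic schedule. It is known that periodic driving can produce directed transport [8], and that frozen random drifts localize a random walk on a line [9], [10] or a strip [11]. The stationary measure of a weak random potential is studied in [12]. In [9]–[12] the disorder is part of the model. Here, all links have the same time-averaged weight, and the disorder comes only from the order of transmissions.

This paper analyzes the exact error recursion of the BR-CDF, for identical agents tracking a random walk with a small consensus gain. Theorem 1 gives the order of the expected MSE on grids of fixed width, uniformly in the network size and both gains. It implies that the best tracking error on a long grid scales as $q^{7/12}$ in the process noise variance $q$, against $q^{3/5}$ for full sharing. Theorems 2 and 3 quantify, for vanishing Kalman gain, what Byzantine agents obtain by choosing their positions and their patterns. Theorem 4 gives a corrected filter that recovers the factor $p_e$ in that limit.

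Section II states the model, and Section III describes the influence of each agent. Sections IV and V treat random patterns, and Section VI treats designed patterns. Section VII presents the correction, and Section VIII concludes.

***Mathematical Notations***: The network is a connected undirected graph with $L\ge2$ agents, neighbor sets $\mathcal N_i$, maximum degree $\Delta$, adjacency matrix $\mathbf E$, and Laplacian $\mathbf L$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a vector $f$ and a set $I$, we write $f(I)=\sum_{j\in I}f_j$ and $\operatorname{osc}_If=\max_If-\min_If$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $m$, $\Delta$, and the grid width $w$ where applicable. We write $x\asymp y$ if $cy\le x\le Cy$.

## II. System Model and Attack Strategy

The state and the observations in $\mathbb R^m$ satisfy
$$\mathbf x(k+1)=\mathbf x(k)+\mathbf w(k),\qquad \mathbf y_i(k)=\mathbf x(k)+\mathbf v_i(k),$$
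with independent white Gaussian noises of covariances $q\mathbf I$ and $\sigma^2\mathbf I$. For this model, the steady-state gains of [1] are multiples of the identity, and the BR-CDF reads
$$\hat{\mathbf x}_i(k+1)=\hat{\mathbf x}_i(k)+\kappa\big(\mathbf y_i(k)-\hat{\mathbf x}_i(k)\big)+(1-\kappa)\epsilon\sum_{j\in\mathcal N_i}\mathbf S_j(k)\big(\hat{\mathbf x}_j(k)+\boldsymbol\delta_j(k)-\hat{\mathbf x}_i(k)\big).\tag{1}$$
We treat both gains as design parameters. The diagonal $0/1$ matrix $\mathbf S_j(k)$ has $l$ ones, and its diagonal is shifted circularly by $\tau$ places at each instant.

As in [1], a set $\mathcal B$ of $B$ Byzantine agents runs the filter but perturbs what it sends. The stacked perturbation is zero-mean, white, Gaussian, and independent of the noises. Its covariance $\boldsymbol\Sigma$ is supported on $\mathcal B$ and satisfies $\operatorname{tr}\boldsymbol\Sigma\le\eta$.

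**Assumption 1**: We have $m\ge3$, $1\le l<m$, $\gcd(\tau,m)=1$, $0<\kappa\le1/2$, and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a sufficiently small constant. In particular, $\epsilon_0$ does not depend on $L$ or $\kappa$.

This assumption holds throughout, except that the benchmark of *full sharing* has $l=m$ and the same gains.

The entries in (1) decouple. Fix one entry, and let $s_j(k)\in\{0,1\}$ indicate whether agent $j$ shares it at time $k$. The *pattern* $s_j$ has period $m$ and $l$ ones per period. The other entries see the same patterns up to a common time shift. *Random patterns* are independent across agents and uniformly distributed.

Let $\mathbf S(k)=\operatorname{diag}(s_1(k),\dots,s_L(k))$. Let $\mathbf W(k)$ be the row-stochastic matrix whose off-diagonal entries are $[\mathbf W(k)]_{ij}=\epsilon s_j(k)[\mathbf E]_{ij}$. The errors in the fixed entry obey
$$\mathbf e(k+1)=(1-\kappa)\mathbf W(k)\mathbf e(k)+\kappa\mathbf v(k)-w(k)\mathbf 1+(1-\kappa)\epsilon\,\mathbf E\mathbf S(k)\boldsymbol\delta(k),$$
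so the filter is stable. With $\boldsymbol\Phi(k+t,k)=\mathbf W(k+t-1)\cdots\mathbf W(k)$, define
$$\mathbf O(k)=\sum_{t\ge0}(1-\kappa)^{2t}\boldsymbol\Phi^{\rm T}(k+t,k)\boldsymbol\Phi(k+t,k),\qquad
\mathbf G=\frac{(1-\kappa)^2\epsilon^2}{m}\sum_{k=0}^{m-1}\mathbf S(k)\mathbf E\,\mathbf O(k+1)\mathbf E\mathbf S(k).$$
The steady-state MSE, averaged over agents, entries, and one period, is
$$\mathrm{MSE}=\frac{q}{\kappa(2-\kappa)}+J_v+J_\delta,\qquad J_v=\frac{\sigma^2\kappa^2}{mL}\sum_{k=0}^{m-1}\operatorname{tr}\mathbf O(k),\qquad J_\delta=\frac{\operatorname{tr}(\mathbf G\bar{\boldsymbol\Sigma})}{mL},\tag{2}$$
where $\bar{\boldsymbol\Sigma}$ is the sum of the $L\times L$ perturbation covariances of the $m$ entries. The optimal coordinated covariance therefore gives $J_\delta^*=\eta\lambda_{\max}(\mathbf G_{\mathcal{BB}})/(mL)$. We call
$$\mathcal A=\lim_{\kappa\to0}\frac{J_\delta^*\text{ under partial sharing}}{J_\delta^*\text{ under full sharing}}$$
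the *amplification* of the attack. The approximation in [1] suggests a ratio of $p_e<1$.

## III. Influence Weights under Circular Partial Sharing

The matrix $\mathbf M=\boldsymbol\Phi(m,0)$ is stochastic and irreducible, with a positive diagonal. Let $\pi$ be its stationary distribution. Define the periodic vectors $\pi(k)$ by $\pi(0)=\pi(m)=\pi$ and $\pi^{\rm T}(k)=\pi^{\rm T}(k+1)\mathbf W(k)$. Thus $\pi_j$ is the weight of agent $j$ in the consensus value.

With sums over $0\le k<m$, set
$$\varpi_i=\frac1l\sum_k\pi_i(k+1)s_i(k),\qquad r_{ij}=\frac1{l\varpi_i}\sum_k\pi_i(k+1)s_j(k),$$
$$Q(u,v)=\sum_{0\le k'\le k<m}u(k')v(k),\qquad \beta_{ij}=\frac1l\sum_{h\in\mathcal N_i}Q(s_h-s_i,s_j-s_i).$$

**Lemma 1.** *For every network and all patterns, $\pi_i(k)$ and $\varpi_i$ equal $(1+O(\epsilon))\pi_i$. Also, $r_{ij}=1+O(\epsilon)$, with $r_{ij}=1$ if $s_i=s_j$. Neighbors satisfy $\pi_i\asymp\pi_j$, and*
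$$\sum_{j\in\mathcal N_i}(\varpi_ir_{ij}-\varpi_jr_{ji})=0.\tag{3}$$
*If $|\pi_h/\pi_i-1|\le\vartheta$ for all $h\in\mathcal N_i$, then*
$$r_{ij}=1+\epsilon\beta_{ij}+O(\epsilon^2+\epsilon\vartheta).\tag{4}$$

*Proof.* By definition,
$$\pi_i(k+1)-\pi_i(k)=\epsilon\sum_{h\in\mathcal N_i}\big(\pi_i(k+1)s_h(k)-\pi_h(k+1)s_i(k)\big).\tag{5}$$
Hence $\pi_i(k)\ge(1-\Delta\epsilon)\pi_i(k+1)$, and periodicity gives the first claims. Summing (5) over a period gives (3), which implies $\varpi_j\le2\Delta\varpi_i$ for neighbors. Under the last hypothesis, (5) gives
$$\frac{\pi_i(k+1)}{\pi_i}=1+\epsilon\sum_{k'\le k}\sum_{h\in\mathcal N_i}\big(s_h(k')-s_i(k')\big)+O(\epsilon^2+\epsilon\vartheta).$$
Multiplying by $s_j(k)-s_i(k)$ and summing over $k$ yields (4). ∎

From here through Section IV, the network is a rectangular grid with $w\ge1$ rows and at least two columns, and the patterns are random. We number the agents column by column in snake order, so that consecutive agents are neighbors. Intervals refer to this numbering. The next two lemmas show that $V_j=\log\pi_j$ behaves like a random walk with steps of size $\epsilon$.

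**Lemma 2.** *We have $|V_{j+1}-V_j|\le C\epsilon$. For $a\le b$, there is a symmetrically distributed function $X_{ab}$ of $s_a,\dots,s_b$, with $X_{aa}=0$, such that*
$$|V_b-V_a-X_{ab}|\le C\epsilon\tag{6}$$
*for all patterns. With $n=b-a+1$,*
$$(\mathbb EX_{ab}^2)^{1/2}\ge\epsilon\,(c\sqrt n-C-C\epsilon n).\tag{7}$$

*Proof.* Let $\Pi_x$ be the sum of $\varpi$ over column $x$. Summing (3) over the first $x$ columns gives
$$\sum_{(i,j)}(\varpi_ir_{ij}-\varpi_jr_{ji})=0,\tag{8}$$
where $(i,j)$ runs over the edges from column $x$ to column $x+1$. Thus $\Pi_{x+1}=(1+O(\epsilon))\Pi_x$.

For $w\ge2$, let $\varpi_x^\perp$ be column $x$ of $\varpi$ minus its mean. Let $\mathbf L_w$ be the Laplacian of a column, and $n_x\le2$ the number of adjacent columns. By (3),
$$(\mathbf L_w+n_x\mathbf I)\varpi_x^\perp=\sum_{x'=x\pm1}\varpi_{x'}^\perp+O(\epsilon\Pi_x).$$
At a column maximizing $\theta=\|\varpi_x^\perp\|/\Pi_x\le1$, this gives $(\lambda_2(\mathbf L_w)+n_x)\theta\le n_x\theta+C\epsilon$, so $\theta\le C\epsilon$. For every $w\ge1$, it follows that
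$$\pi_j(k)=(1+O(\epsilon))\Pi_x/w\quad\text{for } j\text{ in column }x.\tag{9}$$
This proves the first claim.

Consider the chain on agents and phases modulo $m$ that moves from $(i,k+1)$ to $(j,k)$ with probability $[\mathbf W(k)]_{ij}$. Its stationary measure is $\pi_j(k)$. For distinct columns $x,x'$, let $\alpha_{xx'}$ be the sum, over the states in column $x$, of the probability of reaching column $x'$ before being in column $x$ again.

In the chain observed only on these two columns, the stationary flows between them are equal. By (9), $\Pi_x\alpha_{xx'}=(1+O(\epsilon))\Pi_{x'}\alpha_{x'x}$. Both $\alpha$'s depend only on the patterns in columns $x,\dots,x'$, and reflecting these columns exchanges them. Take $X_{ab}=\log(\alpha_{xx'}/\alpha_{x'x})$, where $x<x'$ are the first and last complete columns in $[a,b]$. If there are fewer than two such columns, take $X_{ab}=0$. This proves (6) and the symmetry.

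By (9), expansion (4) holds with $\vartheta=C\epsilon$. Substituting it in (8) and summing over columns gives
$$X_{ab}=\frac{\epsilon}{lw}\Xi+O(\epsilon+\epsilon^2n),\qquad \Xi=l\sum_{(i,j)}(\beta_{ij}-\beta_{ji}),$$
where the sum is over the rightward edges between columns $x$ and $x'$. By bilinearity, $\Xi$ is a sum of terms that involve at most two patterns each.

Let $\Omega(u,v)=Q(u,v)-Q(v,u)$. Suppose $j$ lies two columns to the right of $h$, in the same row, and both lie in columns $x,\dots,x'$. The terms of $\Xi$ involving both agents add up to $\Omega(s_h,s_j)$. Put $\Omega_{hj}=\Omega(s_h-p_e\mathbf 1,s_j-p_e\mathbf 1)$. Averaging $\Omega_{hj}$ over either pattern gives zero. Hence these variables are orthogonal, and $\mathbb E\{\Xi\,\Omega_{hj}\}=\mathbb E\Omega_{hj}^2$.

The centered patterns span the zero-sum vectors, and $\Omega(e_1-e_0,e_2-e_0)=1$ for the coordinate vectors $e_k$. This is where $m\ge3$ is used. Thus $\mathbb E\Omega_{hj}^2\ge c$, and Bessel's inequality gives $\mathbb E\Xi^2\ge cn-C$, which proves (7). ∎

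For an interval $I$, let $\omega(I)=\max_{a\le b\text{ in }I}|X_{ab}|$. It depends only on the patterns in $I$, and it is within $C\epsilon$ of $\operatorname{osc}_IV$.

**Lemma 3.** *Let $I$ be an interval.*

*(a) $\Pr\{\omega(I)>x\epsilon\sqrt{|I|}\}\le Ce^{-cx^2}$ for $x\ge0$. Hence $\mathbb Ee^{10\omega(I)}\le Ce^{C\epsilon^2|I|}$.*

*(b) Let $b=\min\{|I|,\lceil\epsilon^{-2}\rceil\}$. There is $Z_I\ge1$ with $\mathbb EZ_I\le C$ such that $\pi_j/\pi(I)\le Z_I^{1/2}/b$ for all $j\in I$, and $\pi_j/\pi(I)\ge1/(2bZ_I^{3/2})$ for at least $b$ agents $j\in I$.*

*(c) There is a constant $h_1$ such that, for $h\ge h_1$, $n=\lceil h^2\epsilon^{-2}\rceil$, and any agent $i$, the following event has probability at least $c$:*
$$\big|V_j-V_i+h|j-i|/n\big|\le h/20\quad\text{for all agents with }|j-i|\le3n.\tag{10}$$

*Proof.* (a) Write $I=[a,a']$ and $Y_j=\mathbb E\{X_{aa'}\mid s_a,\dots,s_j\}$, with $Y_{a-1}=0$. By (6), $X_{aa'}=X_{aj}+X_{j+1,a'}+O(\epsilon)$. By independence and symmetry, $Y_j=X_{aj}+O(\epsilon)$. This martingale has increments $O(\epsilon)$, and the maximal Azuma inequality proves (a).

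We also have $Y_{j+n_0}-Y_j=X_{j+1,j+n_0}+O(\epsilon)$, with a constant independent of $n_0$. By (7), we can fix $n_0$ large and then $\epsilon_0$ small so that
$$\mathbb E\{(Y_{j+n_0}-Y_j)^2\mid s_a,\dots,s_j\}\ge\epsilon^2,\qquad |Y_{j+n_0}-Y_j|\le1.\tag{11}$$

(b) We first show that, for $x\ge0$ and $y=\epsilon\sqrt{|I|}$,
$$\Pr\{\max_{j\in I}X_{aj}\le x\}\le C(1+x)/y.\tag{12}$$
We may assume $y\ge1$. Sample $Y$ every $n_0$ steps, and stop when it leaves $[-y,x+1]$ or after $\lfloor|I|/n_0\rfloor$ samples. The stopped value has mean zero and lies in $[-y-1,x+2]$. A downward exit therefore has probability at most $(x+2)/y$, and the second moment is at most $(x+2)(y+1)$. By (11), the expected number of samples is at most $(x+2)(y+1)/\epsilon^2$. So all samples are used with probability at most $C(x+2)/y$. The event in (12) excludes an upward exit, which proves (12). The same argument applies from right to left.

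Partition $I$ into consecutive blocks $I_1,\dots,I_K$ with lengths in $[b,2b)$, and set
$$Z_I=\sum_{u=1}^Ke^{2\operatorname{osc}_{I_u}V}\,\frac{\max_{I_u}\pi}{\max_I\pi}.$$
Then $\pi(I)\le2bZ_I\max_I\pi$. On the block containing the maximum, $\pi_j\ge Z_I^{-1/2}\max_I\pi$. These two facts give both pointwise claims.

For $I_u=[i+1,i'-1]$, let $\xi^-=\max_{a\le j\le i}(-X_{ji})$ and $\xi^+=\max_{i'\le j\le a'}X_{i'j}$, with empty maxima equal to zero. By (6), the $u$th term of $Z_I$ is at most $Ce^{3\omega(I_u)}e^{-\xi^-/2}e^{-\xi^+/2}$. The three factors are independent. By (a) and (12), the mean of this term is at most $C/\sqrt{u(K+1-u)}$, and the sum over $u$ is bounded.

(c) Fix a large integer $K$, and take $h_1$ large enough that $n\ge Kn_0$. Cut the agents in (10) to the right of $i$ into at most $3K$ segments of length $\ell=\lceil n/K\rceil$, the last possibly shorter. Put $y=\epsilon\sqrt\ell\asymp h/\sqrt K$.

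The variable $X$ of a full segment is symmetric, with $\mathbb EX^2\ge cy^2$ by (11) and $\mathbb EX^4\le Cy^4$ by (a). By the Paley–Zygmund inequality and (a), each of the two events $\{\pm X\ge c'y,\ \omega\le C'y\}$ has probability at least $c$. These constants do not depend on $K$. For large $K$, we have $h\ell/n\le c'y$.

Reveal the segments in order. In each one, require the sign opposite to that of the running sum of $X+h\ell/n$. In a shorter last segment, require only $\omega\le C'y$. All requirements hold with probability at least $c^{3K}$, and then the running sum stays within $Cy$ of zero. By (6), the left side of (10) is at most $Ch/\sqrt K+CK\epsilon$. This is below $h/20$ once $K$, and then $h_1$, are large. The agents to the left of $i$ are treated independently in the same way. ∎

## IV. Performance Analysis

This section determines how many agents effectively cooperate.

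**Theorem 1.** *Consider a grid of width $w$ with random patterns, under Assumption 1. Let $\mathcal B$ be a uniformly random set of $B$ agents, independent of the patterns, whose perturbation entries are independent with variance $\eta/(mB)$. Then*
$$\mathbb E\,\mathrm{MSE}\asymp\frac q\kappa+\Big(\sigma^2\kappa+\frac{\eta\epsilon^2}{\kappa L}\Big)\frac1N,\qquad N=\min\Big\{L,\ 1+\sqrt{\epsilon/\kappa},\ \epsilon^{-2}\Big\}.\tag{13}$$
*Under full sharing, (13) holds with $N$ replaced by $N_0=\min\{L,1+\sqrt{\epsilon/\kappa}\}$.*

The proof needs two more lemmas. Let $\langle f,g\rangle_\pi=\sum_j\pi_jf_jg_j$, with norm $\|\cdot\|_\pi$. The adjoint $\mathbf M^*$ of $\mathbf M$ in this inner product is also stochastic. Put
$$\nabla f_j=f_{j+1}-f_j\ \ (\nabla f_L=0),\qquad \mathcal E(f)=\epsilon\sum_j\pi_j(\nabla f_j)^2,\qquad\rho=(1-\kappa)^{2m},\qquad\mathbf R=(\mathbf I-\rho\mathbf M)^{-1}.$$
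With $d_0=2wm$, row $i$ of $\mathbf M$ is supported on $[i-d_0,i+d_0]$ and depends only on the patterns there. Although $\mathbf M$ need not be reversible, it is controlled by $\mathcal E$.

**Lemma 4.** *For $\mathbf P\in\{\mathbf M,\mathbf M^*\}$ and all vectors $f,g$,*
$$[\mathbf P(f^2)]_j-[\mathbf Pf]_j^2\ge c\epsilon(\nabla f_j)^2,\qquad\langle f,(\mathbf I-\mathbf P)f\rangle_\pi\ge c\,\mathcal E(f),\tag{14}$$
$$|\langle g,(\mathbf I-\mathbf P)f\rangle_\pi|\le C\epsilon\sum_{|i-j|\le d_0}\pi_i|\nabla g_i||\nabla f_j|\le C\sqrt{\mathcal E(g)\mathcal E(f)},\tag{15}$$
$$\sum_{t\ge0}\mathcal E(\mathbf P^tf)\le C\|f\|_\pi^2,\qquad\langle g,f-\mathbf P^tf\rangle_\pi^2\le Ct\,\mathcal E(g)\|f\|_\pi^2.\tag{16}$$

*Proof.* We have $P_{jj}\ge1/2$ and $P_{j,j+1}\ge c\epsilon$. The left sides in (14) equal $\frac12\sum_{a,b}P_{ja}P_{jb}(f_a-f_b)^2$ and $\frac12\sum_{i,j}\pi_iP_{ij}(f_i-f_j)^2$, so (14) follows.

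For (15), write $f=f_1\mathbf 1+\sum_j\nabla f_j\mathbf 1_{>j}$, and similarly for $g$. The constant parts contribute nothing. The vector $(\mathbf I-\mathbf P)\mathbf 1_{>j}$ has entries $O(\epsilon)$, is supported within distance $d_0$ of $j$, and has zero $\pi$-mean. Its inner product with $\mathbf 1_{>i}$ is therefore zero if $|i-j|>d_0$, and $O(\epsilon\pi_i)$ otherwise.

Averaging the first bound in (14) against $\pi$ gives $\|f\|_\pi^2-\|\mathbf Pf\|_\pi^2\ge c\,\mathcal E(f)$. This telescopes to the first bound in (16). The second follows from $f-\mathbf P^tf=\sum_{t'<t}(\mathbf I-\mathbf P)\mathbf P^{t'}f$, (15), and the Cauchy–Schwarz inequality. ∎

The next lemma shows that the chain does not concentrate where $V$ is unusually rough, however small $\kappa$ is.

**Lemma 5.** *Let $I_{j,n}$ be the interval of agents with index within $n\ge1$ of $j$. There is a constant $C_1$ such that*
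$$\frac{1-\rho}L\,\mathbb E\sum_{i,j}R_{ij}e^{8\omega(I_{j,n})}\le Ce^{C_1\epsilon^2n}.$$

*Proof.* The rows of $(1-\rho)\mathbf R$ sum to one. Hence the pairs with $|i-j|\le n+d_0$ are covered by Lemma 3(a), applied to $I_{i,2n+d_0}$. We treat $i<j-n-d_0$, and the other side is analogous.

Let $\mathcal Q(g)=(1-\rho)\|g\|_\pi^2+\rho\,\mathcal E(g)$, and let $f$ be column $a$ of $\mathbf R$. Then $\langle g,(\mathbf I-\rho\mathbf M)f\rangle_\pi=\pi_ag_a$ for all $g$. By (14), $\mathcal Q(f)\le C\pi_aR_{aa}$. By (15), $\pi_a^2g_a^2\le C\mathcal Q(g)\mathcal Q(f)$. Therefore
$$R_{aa}\asymp\sup_{g\ne0}\ \pi_ag_a^2/\mathcal Q(g).\tag{17}$$

Fix $j$ and write $\omega=\omega(I_{j,n})$. Redraw the patterns in $I_{j,n}$ independently, and mark the resulting quantities with a prime. By (6), the oscillation of $V-V'$ over the whole network is at most $\omega+\omega'+C\epsilon$. So (17) gives $R_{aa}\le Ce^{\omega+\omega'}R'_{aa}$.

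Run the chain $\mathbf M$ from $i<j-n-d_0$ until the first time $t_*$ at which it is at or beyond $j-n-d_0$. It lands at one of the $d_0$ agents $a$ immediately preceding $I_{j,n}$. Let $z_a$ be the sum, over these $i$, of the mean of $\rho^{t_*}\mathbf 1\{\text{landing at }a\}$. Then $z_a$ does not depend on the patterns in $I_{j,n}$. By the strong Markov property,
$$\sum_{i<j-n-d_0}R_{ij}=\sum_az_aR_{aj},\qquad z_aR_{aa}\le\sum_iR_{ia}.$$
The same property for $\mathbf M^*$ gives $R_{aj}=(\pi_j/\pi_a)R^*_{ja}\le(\pi_j/\pi_a)R_{aa}\le Ce^{\omega}R_{aa}$.

Now take expectations in
$$e^{-\omega'}\cdot e^{9\omega}z_aR_{aa}\le Ce^{10\omega}\cdot z_aR'_{aa}.$$
On each side, the two factors are independent. Moreover, $z_aR'_{aa}$ has the law of $z_aR_{aa}$, and $1/\mathbb Ee^{-\omega'}\le\mathbb Ee^{\omega'}$. Lemma 3(a) yields
$$\mathbb E\sum_{i<j-n-d_0}R_{ij}e^{8\omega}\le Ce^{C\epsilon^2n}\sum_a\mathbb E\sum_iR_{ia}.$$
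Each $a$ occurs for at most $d_0$ values of $j$, and $\sum_{i,a}R_{ia}=L/(1-\rho)$. Summing over $j$ completes the proof. ∎

*Proof of Theorem 1.* **Step 1: Reduction.** Define
$$\Gamma=\frac{1-\rho}{L}\sum_{t\ge0}\rho^t\|\mathbf M^t\|_F^2\ \in[1/L,1].$$
The singular values of every $\mathbf W(k)$ lie in $[1/2,2]$. Hence $\|\boldsymbol\Phi(k+t,k)\|_F\asymp\|\mathbf M^{\lfloor t/m\rfloor}\|_F$. This gives $\operatorname{tr}\mathbf O(k)\asymp L\Gamma/\kappa$ and $\operatorname{tr}\mathbf G\le C\epsilon^2L\Gamma/\kappa$.

Conversely, for each $j$, choose a neighbor $i$ and $0\le k<m$ with $s_i(k)=1$. Column $i$ of $\mathbf M^t\boldsymbol\Phi(m,k+1)\mathbf E\mathbf S(k)$ dominates half of column $j$ of $\mathbf M^t$ entrywise. Each $i$ is chosen at most four times, so $\operatorname{tr}\mathbf G\asymp\epsilon^2L\Gamma/\kappa$.

The average of $J_\delta$ over $\mathcal B$ is $\eta\operatorname{tr}\mathbf G/(mL^2)$. By (2), it remains to show that $\mathbb E\Gamma\asymp1/N$.

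Under full sharing, $\mathbf W=\mathbf I-\epsilon\mathbf L$. The quadratic form of $\mathbf L$ is comparable to that of the path in snake order, so its eigenvalues are $\asymp(j/L)^2$ for $0\le j<L$. Thus $\Gamma\asymp(\kappa/L)\operatorname{tr}(\kappa\mathbf I+\epsilon\mathbf L)^{-1}\asymp1/N_0$.

**Step 2: Upper bound.** We use Nash's method [13] with a slowly varying weight, in the spirit of Davies [14]. Let $b=\lfloor\min\{L,\sqrt{\epsilon/\kappa},\epsilon^{-2}/C_1\}\rfloor$. If $b=0$, then $N\le C$ and there is nothing to prove. Otherwise $b\asymp N$. Define
$$\chi_j=\max_a\pi_ae^{-|a-j|/b},\qquad D_j=\max_ae^{|V_a-V_j|-|a-j|/b}.$$
Then $\pi_j\le\chi_j\le D_j\pi_j$, and $\log\chi$ is $1/b$-Lipschitz.

Fix $i$, let $\mu_t$ be row $i$ of $\mathbf M^t$, and let $u_t=\mu_t/\pi$. Then $u_{t+1}=\mathbf M^*u_t$. Put
$$y_t=\langle\chi,u_t^2\rangle_\pi\ge\|\mu_t\|^2,\qquad F_t=\sum_j\pi_j\chi_j(\nabla u_{t,j})^2,\qquad A_t=\sum_j\mu_{t,j}D_j^2\ge1.$$
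Apply (14) to $u_t$, and (15) to $\chi$ and $u_t^2$. This gives
$$y_t-y_{t+1}\ge c\epsilon F_t-C\epsilon b^{-1}\sqrt{F_ty_t}\ge c\epsilon F_t-C\epsilon y_t/b^2.\tag{18}$$

Let $I\ni j$ be an interval of length $\ell\le b$. On $I$, we have $\pi_a\ge\chi_j/(eD_j^2)$ and $\chi_a\ge\chi_j/e$. Also, $u_{t,j}\le1/\pi(I)+\operatorname{osc}_Iu_t$. The Cauchy–Schwarz inequality gives $\chi_ju_{t,j}\le eD_j^2/\ell+eD_j\sqrt{(\ell-1)F_t}$. Averaging against $\mu_t$,
$$y_t\le eA_t/\ell+e\sqrt{(\ell-1)A_tF_t}.$$
If $y_t\ge2eA_t/b$, the choice $\ell=\lceil2eA_t/y_t\rceil$ yields $F_t\ge cy_t^3/A_t^2$. Otherwise, $y_t^{3/2}/A_t^2\le Cb^{-3/2}$. In both cases, (18) and the convexity of $\phi(y)=(y+1/b)^{-1/2}$ give
$$\phi(y_{t+1})-\phi(y_t)\ge c\epsilon\,y_t^{3/2}/A_t^2-C\epsilon b^{-3/2}.$$
Multiply by $\rho^t$ and sum over $t$. The left side is at most $\sup\phi=\sqrt b$, and $1-\rho\le C\epsilon/b^2$. Therefore
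$$(1-\rho)\sum_t\rho^t\,y_t^{3/2}/A_t^2\le Cb^{-3/2}.$$
Now use $y\le b^{1/2}y^{3/2}/A^2+A^4/b$ and $A_t^4\le\sum_j\mu_{t,j}D_j^8$, and average over $i$. We obtain
$$\Gamma\le\frac Cb+\frac{1-\rho}{bL}\sum_{i,j}R_{ij}D_j^8.$$
Finally, $D_j^8\le C\sum_{n\ge1}e^{8\omega(I_{j,nb})-8n}$ and $C_1\epsilon^2b\le1$. Lemma 5 gives $\mathbb E\Gamma\le C/b$.

**Step 3: A criterion for the lower bound.** Let $T=\lceil1/\kappa\rceil$, so that $\Gamma\ge\frac c{TL}\sum_{t<T}\|\mathbf M^t\|_F^2$. For an interval $I_0$ of length $b$, where $b$ is now arbitrary, redefine
$$u_0=\mathbf 1_{I_0}/\pi(I_0),\qquad u_t=(\mathbf M^*)^tu_0,\qquad\mu_t=\pi u_t.$$
Suppose that every such interval satisfies, with probability at least $c$,
$$\operatorname{osc}_{I_0}V\le C\quad\text{and}\quad\|\mu_t\|^2\ge c/b\ \text{ for at least half of the }t<T.\tag{19}$$
On this event, $\mu_t$ is a mixture of the rows of $\mathbf M^t$ indexed by $I_0$, with weights at most $C/b$. By convexity, the squared norms of these rows sum to at least $c$ at the times in (19). Summing over $\lfloor L/b\rfloor$ disjoint intervals gives $\mathbb E\Gamma\ge c/b$.

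**Step 4: $\mathbb E\Gamma\ge c\epsilon^2$.** Since $\Gamma\ge1/L$, we may assume that $b=\lceil\epsilon^{-2}\rceil\le L$. Let $i\in I_0$, $h=\max\{h_0,\log(\epsilon^5T)\}$, and $n=\lceil h^2\epsilon^{-2}\rceil$, where the constant $h_0\ge h_1$ is chosen last. Let $I$ and $I'$ consist of the agents with index within $n/4$ and $3n$ of $i$, respectively.

By Lemma 3, there is a constant $K$, independent of $h$, such that (10), $\operatorname{osc}_{I_0}V\le K$, and $Z_I\le K$ hold together with probability at least $c$. On this event, $\|u_t\|_\pi^2\le\|u_0\|_\pi^2\le C\epsilon^2/\pi_i$.

Let $g$ equal one within distance $2n$ of $i$ and decrease linearly to zero at distance $3n$. By (10), $\mathcal E(g)\le C\epsilon^3\pi_ie^{-1.95h}$. Since $T\le\epsilon^{-5}e^h$, (16) gives, for $t<T$,
$$(1-\langle g,u_t\rangle_\pi)^2\le Ce^{-0.95h}.$$
Moreover, $\mu_t(I'\setminus I)^2\le\|u_t\|_\pi^2\,\pi(I'\setminus I)\le Ch^2e^{-h/5}$. Thus $\mu_t(I)\ge1/2$ if $h_0$ is large. If $h=h_0$, then $|I|\le Cb$, and (19) follows.

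Otherwise $T=\epsilon^{-5}e^h$. By (16), at least half of the $t<T$ satisfy $\mathcal E(u_t)\le C\epsilon^2/(\pi_iT)$. On $I$, we have $e^{-0.3h}\le\pi_j/\pi_i\le e^{0.05h}$. At those times,
$$\big(\pi(I)\operatorname{osc}_Iu_t\big)^2\le\pi(I)^2\,\mathcal E(u_t)\sum_{j\in I}\frac1{\epsilon\pi_j}\le Ch^6e^{-0.6h}\le\frac1{16},$$
again for large $h_0$. Since $\max_Iu_t\ge1/(2\pi(I))$, we get $\mu_{t,j}\ge\pi_j/(4\pi(I))$ throughout $I$. Lemma 3(b) gives $\|\mu_t\|^2\ge1/(64bK^3)$, which proves (19).

**Step 5: The diffusive term.** Take $b=\lceil K\sqrt{\epsilon T}\rceil\asymp1+\sqrt{\epsilon/\kappa}$, with a new large constant $K$, and let $c'$ be a small constant. If $b>\min\{L,c'\epsilon^{-2}\}$, the bound $\mathbb E\Gamma\ge c/b$ is already proved.

Otherwise, by Lemma 3(a), with probability at least $1/2$ the oscillation of $V$ within distance $b$ of $I_0$ is at most one. Let $g$ equal one on $I_0$ and decrease linearly to zero over $b$ agents on each side. Then (16) gives $(1-\langle g,u_t\rangle_\pi)^2\le C\epsilon T/b^2\le1/4$. So $\mu_t$ has mass at least $1/2$ on $3b$ agents, and (19) holds. Together with Step 4 and $\Gamma\ge1/L$, this gives $\mathbb E\Gamma\ge c/N$. ∎

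**Corollary 1.** *In Theorem 1, let $\eta=0$, $\sigma=1$, $q\to0$, and $L\ge q^{-1/5}$. The infimum of $\mathbb E\,\mathrm{MSE}$ over the gains allowed by Assumption 1 is $\asymp q^{7/12}$. Under full sharing, it is $\asymp q^{3/5}$.*

*Proof.* We have $N\le C\kappa^{-2/5}$, so $\mathbb E\,\mathrm{MSE}\ge c(q/\kappa+\kappa^{7/5})\ge cq^{7/12}$. This order is attained at $\kappa=q^{5/12}$ and $\epsilon=q^{1/12}$. Likewise, $N_0\le C\kappa^{-1/2}$ gives $q^{3/5}$, attained at $\kappa=q^{2/5}$ and $\epsilon=\epsilon_0$. ∎

**Remark 1.** The cap $\epsilon^{-2}$ is caused by freezing the patterns. Suppose instead that the selection matrices are redrawn independently at every instant. Then $\mathbf W^{\rm T}\mu=\bar{\mathbf W}\mu+\epsilon\mathbf B\zeta$, where $\bar{\mathbf W}=\mathbf I-p_e\epsilon\mathbf L$, $\mathbf B$ is the incidence matrix, $\mathbb E\zeta=0$, and $\|\zeta\|\le C\|\mu\|$. For $\mathbf H=(\mathbf I-(1-\kappa)^2\bar{\mathbf W}^2)^{-1}$, we have $\mathbf B^{\rm T}\mathbf H\mathbf B\preccurlyeq\mathbf I/(p_e\epsilon)$. Hence
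$$\mu^{\rm T}\mathbf H\mu-(1-\kappa)^2\,\mathbb E\{\mu^{\rm T}\mathbf W\mathbf H\mathbf W^{\rm T}\mu\}\ge(1-C\epsilon)\|\mu\|^2.$$
Telescoping gives $\mathbb E\operatorname{tr}\mathbf O(k)\le2\operatorname{tr}\mathbf H$, so the upper bound in (13) holds with $N_0$.

**Remark 2.** The cap is active when $\kappa\ll\epsilon^5$ and $L\gg\epsilon^{-2}$. In our model, the sufficient stability condition of [1] requires $\epsilon=O(\sqrt\kappa)$, and there $N\asymp N_0$. The loss thus appears at stable gains beyond the range certified in [1].

## V. Resilience to Well-Placed Byzantine Agents

We now let the attacker choose its positions and its covariance. On any network, $\boldsymbol\Phi(k+t,k)\to\mathbf 1\pi^{\rm T}(k)$ as $t\to\infty$. Hence $\kappa\mathbf O(k)\to\frac L2\pi(k)\pi^{\rm T}(k)$ as $\kappa\to0$. The limit of $\kappa\mathbf G_{\mathcal{BB}}$ is positive semidefinite with rank at most $m$, so its largest eigenvalue is comparable to its trace. By Lemma 1, its diagonal entries are $\asymp\epsilon^2L\pi_j^2$. Since $\pi$ is uniform under full sharing,
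$$\mathcal A\asymp\frac{L^2}{B}\sum_{j\in\mathcal B}\pi_j^2.\tag{20}$$

**Theorem 2.** *Consider a grid of width $w$ with random patterns, under Assumption 1. With $N_\infty=\min\{L,\epsilon^{-2}\}$,*
$$\mathbb E\max_{|\mathcal B|=B}\mathcal A\asymp\frac{L^2}{N_\infty\max\{B,N_\infty\}}.$$
*In particular, for $L\ge\epsilon^{-2}$, one Byzantine agent attains an expected amplification of order $\epsilon^4L^2$.*

*Proof.* Apply Lemma 3(b) to the whole network, so that $b\asymp N_\infty$. Since $\sum_j\pi_j^2\le\max_j\pi_j$, we obtain
$$\frac{\min\{B,b\}}{4b^2Z_I^3}\le\max_{|\mathcal B|=B}\sum_{j\in\mathcal B}\pi_j^2\le\frac{\min\{B,b\}\,Z_I}{b^2}.$$
Take expectations, and use $\mathbb EZ_I\le C$, $\mathbb EZ_I^{-3}\ge(\mathbb EZ_I)^{-3}$, and (20). ∎

## VI. Coordinated Design of the Selection Matrices

A natural response to Theorem 2 is to assign one pattern to all agents, which makes $\mathbf W(k)$ symmetric and $\pi$ uniform. However, the attack model of [1] lets Byzantine agents choose their initial selection matrices. This section shows that the value of this choice is governed by the geometry of the network.

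Let $\iota(k)$ be the smallest number of edges leaving a set of between $k$ and $L/2$ agents. With $k$ running over the values $1,2,4,\dots$ up to $L/2$, define
$$\Psi(B)=\sum_{k\le B}\frac k{\iota(k)}+\Big(B\sum_{k>B}\frac k{\iota(k)^2}\Big)^{1/2}.$$

**Theorem 3.** *Let Assumption 1 hold, and let all regular agents use the same pattern.*

*(a) On every network, for all positions and patterns of $B$ Byzantine agents,*
$$\mathcal A\le C\min\Big\{L^2/B,\ \exp\big(C\epsilon\min\{B,\Psi(B)\}\big)\Big\}.$$

*(b) On the torus $\mathbb Z_n^d$ with $n\ge3$ and $L=n^d$, for every $1\le B\le L$, there are positions and patterns for which*
$$\mathcal A\ge c\,\epsilon^{2d}\min\Big\{L^2/B,\ \exp\big(c\epsilon B^{1/d}\big)\Big\}.$$

*Proof.* (a) We use a discrete form of Talenti's level-set method [15]. Call an edge *mixed* if its endpoints have different patterns. There are at most $\Delta B$ mixed edges. For an edge $e=\{i,j\}$, let $g_e=|\log(\varpi_i/\varpi_j)|$.

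Consider the levels $t$ with $\log(2\sum_j\varpi_j/L)<t<\log\max_j\varpi_j$. The set $U_t=\{j:\log\varpi_j>t\}$ has between $1$ and $L/2$ agents. Let $\nu(t)$ be the number of mixed edges in its edge boundary $\partial U_t$. By Lemma 1, the endpoints of boundary edges satisfy $\varpi\asymp\exp(t)$. Summing (3) over $U_t$ therefore gives
$$0<\sum_{e\in\partial U_t}g_e\le C\epsilon\,\nu(t).$$
In particular, $\nu(t)\ge1$.

Let $a(t)=\sum_{e\in\partial U_t}1/g_e$, and let $a'(t)$ be the same sum over mixed edges only. By the Cauchy–Schwarz inequality,
$$a(t)\ge\frac{|\partial U_t|^2}{C\epsilon\,\nu(t)},\qquad a'(t)\ge\frac{\nu(t)}{C\epsilon}.\tag{21}$$
Each edge contributes at most one to the integral of $a$ or $a'$ over $t$.

For $k=1,2,4,\dots$, let $\mathcal T_k$ be the set of these levels with $k\le|U_t|<2k$, and let $B_k=\int_{\mathcal T_k}a'$. The sets $U_t$ are nested, so $B_k\le\int_{\mathcal T_k}a\le2\Delta k$. Also, $\sum_kB_k\le\Delta B$. Integrating $a'$ and $\sqrt{aa'}$ with (21) bounds the length of $\mathcal T_k$:
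$$|\mathcal T_k|\le C\epsilon\min\Big\{B_k,\ \frac{\sqrt{kB_k}}{\iota(k)}\Big\}.$$
Sum over $k$, using $B_k\le2\Delta k$ for $k\le B$ and the Cauchy–Schwarz inequality for $k>B$. This gives
$$\log(L\max_j\pi_j)\le C+C\epsilon\min\{B,\Psi(B)\}.$$
Part (a) follows from (20) and $\sum_j\pi_j^2\le1$.

(b) We may assume that $\epsilon B^{1/d}$ exceeds a large constant, since otherwise the common pattern gives $\mathcal A\asymp1$, which suffices. Use coordinates $x_a\in(-n/2,n/2]$. For a small constant $\theta>0$, set
$$\psi(x)=\prod_{a=1}^d\cosh(\theta\epsilon x_a),\qquad\psi_0=\cosh\big(\theta\epsilon\lfloor B^{1/d}/4\rfloor\big),\qquad\mathcal U=\{x:\psi(x)<\psi_0\}.$$
The set $\mathcal U$ contains the core $\mathcal K=\{x:\|x\|_\infty\le1/(\theta\epsilon)\}$. Together with its neighbors, it has at most $B$ agents. Make these agents Byzantine, with the traveling-wave patterns
$$s_x(k)=1\iff k-\|x\|_1\in\{0,\dots,l-1\}\pmod m.$$
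Any remaining Byzantine agents use the common pattern.

We first check that $\vartheta$ in (4) tends to zero with $\epsilon$, uniformly in $n$ and in the patterns. Otherwise, take a sequence of counterexamples, lift $\varpi$ to $\mathbb Z^d$, center it at an offending edge, and normalize it there. By Lemma 1, a subsequence converges pointwise to a positive nonconstant harmonic function on $\mathbb Z^d$. Every positive harmonic function on $\mathbb Z^d$ is constant [16], a contradiction. Hence $r_{ij}=1+\epsilon\beta_{ij}+o(\epsilon)$.

On zero-sum vectors, $Q$ is invariant under a common cyclic shift. To compute $\beta$ at $x\in\mathcal U$, we may therefore shift the support of $s_x$ to $\{0,\dots,l-1\}$. The pattern of an outward neighbor then differs from $s_x$ by $u=e_l-e_0$, and that of an inward neighbor by $v=e_{m-1}-e_{l-1}$. Directly,
$$Q(u,u)=Q(v,v)=Q(u,v)=1,\qquad Q(v,u)=\mathbf 1_{\{l=1\}}-\mathbf 1_{\{l\le m-2\}}\le0.$$
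Thus $l\beta_{xj}=2d$ for inward neighbors $j$. For outward neighbors, $l\beta_{xj}$ is at most the number of outward neighbors, which is at most $2d-1$ if $x\ne0$. So every inward rate $r_{xj}$ exceeds every outward rate by at least $\epsilon/(2l)$.

Let $\mathcal Lf(x)=\sum_{j\in\mathcal N_x}r_{xj}(f(j)-f(x))$. A step $\pm1$ in coordinate $a$ multiplies $\psi$ by $\cosh(\theta\epsilon)\pm\sinh(\theta\epsilon)\tanh(\theta\epsilon x_a)$. Hence, on $\mathcal U$,
$$\mathcal L\psi\le\epsilon^2\psi\Big(C\theta^2-\frac\theta{2l}\max_a|\tanh(\theta\epsilon x_a)|\Big)\le-c\epsilon^2\psi+C\epsilon^2\mathbf 1_{\mathcal K},$$
once $\theta$ is fixed small enough. The function $\tilde\psi=\min\{\psi,\psi_0\}$ satisfies $\mathcal L\tilde\psi\le\mathcal L\psi$ on $\mathcal U$, and $\mathcal L\tilde\psi\le0$ elsewhere. By (3), $\sum_x\varpi_x\mathcal L\tilde\psi(x)=0$. Therefore
$$\sum_{x\in\mathcal U}\varpi_x\psi(x)\le C\varpi(\mathcal K).\tag{22}$$

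By (22) and Lemma 1, the agents at distance one or two from $\mathcal U$ satisfy $\varpi_x\le C\varpi(\mathcal K)/\psi_0$. Agents farther away meet no mixed edge, so $\varpi$ is harmonic there, and the maximum principle extends the bound to them. Summing $\varpi$ over the network gives $1\le C\varpi(\mathcal K)(1+L/\psi_0)$.

Since $|\mathcal K|\le C\epsilon^{-d}$, (20) yields $\mathcal A\ge c\epsilon^d\min\{L^2,\psi_0^2\}/B$. Finally, $\psi_0\ge\frac12\exp(c\epsilon B^{1/d})\ge c\epsilon^dB$, which proves (b). ∎

**Remark 3.** On the torus, $\iota(k)\ge ck^{1-1/d}$ [17]. Thus $\min\{B,\Psi(B)\}\le CB^{1/d}$ for $d\ne2$, and the exponents in (a) and (b) have the same order. For these $d$, fixed $\epsilon$, and large $L$, the smallest coalition that achieves $\mathcal A\ge L$ has size $\asymp(\epsilon^{-1}\log L)^d$. For $d=2$, we obtain only $\Psi(B)\le C\sqrt{B\log L}$. On expanders, where $\iota(k)$ is at least proportional to $k$, part (a) gives $\mathcal A\le CB^{C\epsilon}$, with $C$ depending also on the expansion.

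## VII. A Balanced BR-CDF

Every agent knows the patterns of its neighbors, so it can compute the diagonal matrices
$$\boldsymbol\Theta_i(0)=\mathbf I,\qquad\boldsymbol\Theta_i(k+1)=\boldsymbol\Theta_i(k)+\epsilon\sum_{j\in\mathcal N_i}\big(\mathbf S_j(k)-\mathbf S_i(k)\big).$$
The *balanced* BR-CDF multiplies the consensus sum in (1) by $\boldsymbol\Theta_i^{-1}(k+1)$. Dividing by a running weight is the idea of push-sum [18], which has been combined with random coordinate updates in [19]. Here the weights are never transmitted, so they cannot be perturbed.

**Theorem 4.** *Let Assumption 1 hold with $\kappa\le\epsilon_0$, and let $\boldsymbol\Lambda_p=\frac12(\kappa\mathbf I+p\epsilon\mathbf L)^{-1}$. On every network, for all patterns and every $\mathcal B$, the balanced BR-CDF satisfies*
$$J_v=\big(1+O(\epsilon+\kappa)\big)\frac{\sigma^2\kappa^2}L\operatorname{tr}\boldsymbol\Lambda_{p_e},\qquad
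J_\delta^*\le\big(1+O(\epsilon+\kappa)\big)\frac{\eta\epsilon^2}{mL}\lambda_{\max}\big([p_e\mathbf E\boldsymbol\Lambda_{p_e}\mathbf E]_{\mathcal{BB}}\big).$$
*Consequently, $J_\delta^*$ is at most $1+O(\epsilon+\kappa)$ times its value under full sharing, and $\mathcal A\le(1+O(\epsilon))p_e$.*

*Proof.* Fix an entry, and collect its weights in the $L\times L$ diagonal matrix $\boldsymbol\Theta(k)$. Every pattern has $l$ ones per period, so $\boldsymbol\Theta(k)$ is periodic and equals $\mathbf I+O(\epsilon)$. The new matrices $\mathbf W(k)$ are again stochastic.

Let $x(k+1)=\mathbf W(k)x(k)$ and $z(k)=\boldsymbol\Theta(k)x(k)$. Substitution gives $z(k+1)=z(k)-\epsilon\mathbf L\mathbf S(k)x(k)$. Writing $z=z(k)$ and $z^+=z(k+m)$, we obtain
$$z^+=z-\epsilon\mathbf L(lz+\zeta),\qquad\|\zeta\|\le C\epsilon\|z\|.$$
Put $\boldsymbol\Lambda=\boldsymbol\Lambda_{p_e}$. The matrices $\kappa\boldsymbol\Lambda$ and $\epsilon\mathbf L\boldsymbol\Lambda$ have bounded norms, and $\rho=1-2m\kappa+O(\kappa^2)$. Therefore
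$$\begin{aligned}z^{\rm T}\boldsymbol\Lambda z-\rho\,(z^+)^{\rm T}\boldsymbol\Lambda z^+&=2m\,z^{\rm T}(\kappa\mathbf I+p_e\epsilon\mathbf L)\boldsymbol\Lambda z+O(\epsilon+\kappa)\|z\|^2\\&=\big(1+O(\epsilon+\kappa)\big)\sum_{t=0}^{m-1}(1-\kappa)^{2t}\|x(k+t)\|^2.\end{aligned}$$
Telescoping over periods shows that $\mathbf O(k)=(1+O(\epsilon+\kappa))\boldsymbol\Theta(k)\boldsymbol\Lambda\boldsymbol\Theta(k)$ as quadratic forms. This holds for every entry and gives $J_v$.

The attack now enters through $(1-\kappa)\epsilon\,\boldsymbol\Theta^{-1}(k+1)\mathbf E\mathbf S(k)$. Hence, as quadratic forms,
$$\mathbf G=\big(1+O(\epsilon+\kappa)\big)\frac{\epsilon^2}m\sum_{k=0}^{m-1}\mathbf S(k)\mathbf E\boldsymbol\Lambda\mathbf E\mathbf S(k).$$
Since $\frac1m\sum_k\|\mathbf S(k)f\|^2=p_e\|f\|^2$ for every $f$, the bound on $J_\delta^*$ follows. For $l=m$, the filter is the full-sharing filter, and the same computation gives equality.

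The last two claims follow from $p_e\boldsymbol\Lambda_{p_e}\preccurlyeq\boldsymbol\Lambda_1$ and from $\kappa\boldsymbol\Lambda_p\to\mathbf 1\mathbf 1^{\rm T}/(2L)$ as $\kappa\to0$. ∎

## VIII. Conclusion

This paper analyzed the BR-CDF with its circularly shifted schedule, for identical agents tracking a random walk with a small consensus gain. On grids of fixed width, random patterns limit cooperation to order $\epsilon^{-2}$ agents. For vanishing Kalman gain, they also let one well-placed attacker do far more harm than under full sharing. Assigning a common pattern does not prevent amplification on tori, because a coalition of polylogarithmic size can concentrate the network's weight on itself. A locally computed gain correction restores the attenuation by $p_e$ on every bounded-degree network. Random patterns on grids of unbounded width, heterogeneous models, and the factor $\sqrt{\log L}$ for $d=2$ in Remark 3 remain open.
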